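\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\IE}{IE}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}

\title{Identification of contagion and vaccine effects under\\ unrestricted shared exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Members of a household may fall ill together because one infected another, or because they share an unmeasured exposure. Existing nonparametric identification results for contagion, susceptibility, and infectiousness effects exclude the second explanation by assumption. Randomization does not obviously help: a vaccine that changes infectiousness is an invalid instrument for the infection of its recipient. In this paper, we show that a randomized trial in households of three nevertheless separates the two explanations. Transmission follows a nonparametric contact interval model with a latent period. Infection from outside depends on an unmeasured household variable of any dimension and distribution, which may vary the risk over time and modify the effect of the vaccine. If the vaccine has some effect on outside infection, the contact interval distributions are identified for every distribution of this variable, without negative controls, proportional hazards, or completeness conditions. Three is the smallest household size for which this is true: in pairs, even the sign of the infectiousness effect can be unidentified. No household size suffices if the vaccine is inert, or if the unmeasured variable also governs transmission. When contacts are independent, binary final outcomes in households of three identify the transmission probabilities outside a null set of exposure moments.
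\end{abstract}

\section{Introduction}

When two members of a household are infected a few days apart, it is rarely clear whether the first infected the second. They may have attended the same gathering, drunk the same water, or lived through the same local outbreak. The distinction matters for the evaluation of vaccines. Infections that are wrongly attributed to a vaccinated household member make a vaccine that blocks transmission appear ineffective, and shared exposures are seldom measured well enough to adjust for them.

Statistical models for household data have long distinguished community infection from household transmission. Longini and Koopman \citep{longini} did so for final outcomes, and Rhodes et al.\ \citep{rhodes} for infection times. Kenah \citep{kenah11,kenah13} described transmission by contact intervals, and Sharker et al.\ \citep{sharker} added external sources to regression models of this kind. In the causal literature, Halloran and Struchiner \citep{hs} defined vaccine effects by potential outcomes. The infectiousness effect in pairs was subsequently bounded \citep{vt,hh}, and was identified when one partner cannot be infected from outside \citep{vth}.

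Cai, Loh, and Crawford \citep{clc} identified contagion, susceptibility, and infectiousness effects nonparametrically in symmetric pairs, and Cai, Kenah, and Crawford \citep{ckc} treated larger clusters. Their arguments rest on two properties of the times to infection from outside. Each time depends only on the individual's own treatment, and the times of different individuals are independent given measured covariates. The first property is a natural feature of vaccination. The second requires that every shared exposure has been measured.

Without such independence, contagion is in general confounded with latent similarity \citep{st}. Researchers have responded with tests and sensitivity bounds \citep{vg,clark}. Point identification has been obtained from instruments with no direct effect on the peer \citep{omalley}, from negative control variables \citep{egami}, and, for interacting durations, from mixed proportional hazards \citep{abbring}. Starck \citep{starck} studies irreversible decisions under an independence assumption like that of \citep{ckc}, and notes that correlated effects would require functional form restrictions, distributional assumptions, or further information. A vaccine trial does contain a randomized variable, but this variable is not a valid instrument. Its direct effect on the peer is the infectiousness effect that we wish to measure.

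In this paper, we keep the exclusion restriction of \citep{clc} and let the external infection times depend on an arbitrary unmeasured household variable. In exchange, we assume that infected individuals pose competing risks to the others, a structure suggested in the discussion of \citep{clc}. We show that the transmission process is then identified in households of three or more. The result holds at every distribution of the unmeasured variable, not only at generic ones, and that distribution is never recovered. We give moment conditions whose only solution is the truth, a consistent estimator, and a version for binary outcomes. We then construct examples showing that the third individual, an active treatment, and unconfounded transmission are each needed.

Our argument uses two known ideas. Weighting survivors by the inverse of their escape probabilities underlies Ball's Wald identity for epidemics \citep{ball}, and also instrumental variable estimation in structural cumulative survival models \citep{martinussen}. Heterogeneity in the effect of an invalid instrument across measured covariates is known to aid identification \citep{small}. Here the heterogeneity is unmeasured and may be absent. The new step is to show that the effects are identified both when it is present and when it is not.

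\section{Setting}

Consider independent and identically distributed households of $n$ individuals, all uninfected at time $0$ and followed until a time $t^*<\infty$. Let $\X=(X_1,\ldots,X_n)$ be their binary treatments. Measured household covariates can be handled by conditioning, and we omit them.

Let $W_i(a)\in(0,\infty]$ be the potential time at which $i$ is infected from outside the household under treatment $a$. Let $C_{ji}(a,b)\in(0,\infty]$ be the potential \emph{contact interval} from $j$ to $i$ when $j$ has treatment $a$ and $i$ has treatment $b$. This is the time from the infection of $j$ to the first contact that would infect $i$ if $i$ were still susceptible. It is infinite if no such contact occurs. Writing $W_i=W_i(X_i)$ and $C_{ji}=C_{ji}(X_j,X_i)$, the infection times are the unique solution of
\begin{equation}
T_i=\min\Big\{W_i,\ \min_{j\ne i}\,(T_j+C_{ji})\Big\},\qquad i=1,\ldots,n.
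\label{eq:T}
\end{equation}
We observe $\X$ and the times $T_i$, where a time beyond $t^*$ is recorded as $\infty$. We do not observe the source of any infection.

If the infection times of the others are fixed at $\w=(w_j)_{j\ne i}$ and the treatments at $\x$, the potential infection outcome of $i$ at time $t$ is
\[
Y_i(t;\w,\x)=\mathbf 1\Big\{\min\big\{W_i(x_i),\ \min_{j\ne i}\,(w_j+C_{ji}(x_j,x_i))\big\}\le t\Big\}.
\]
We write $Y_i(t;w_j,\x)$ when all entries of $\w$ other than $w_j$ are infinite. This is the partnership outcome of \citep{clc}.

\subsection{Assumptions}

Let $U$ be an unmeasured household variable with values in any measurable space.

\begin{assumption}[Randomization]
$\X$ is independent of $U$ and all potential times jointly, and $\Pr(\X=\x)>0$ for all $\x$.
\label{as:rand}
\end{assumption}

\begin{assumption}[Shared exposure]
Given $U$, the pairs $(W_i(0),W_i(1))$, $i=1,\ldots,n$, are independent and identically distributed.
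\label{as:shared}
\end{assumption}

Write $F_a(t|U)=\Pr(W_i(a)\le t\mid U)$, $S_a=1-F_a$, and $\bar F_a(t)=\E[F_a(t|U)]$. Assumption \ref{as:shared} is the independence assumption of \citep{clc} for symmetric individuals, except that the conditioning variable is not observed. Each household has its own pair of distribution functions $F_0(\cdot|U)$ and $F_1(\cdot|U)$, and no relation between the two is imposed. They may have jumps, so a single event can infect several people at once.

\begin{assumption}[Unconfounded transmission]
The rows $\mathbf C_j=(C_{ji}(a,b))_{i,a,b}$, $j=1,\ldots,n$, are independent of one another and jointly independent of $(U,(W_i(a))_{i,a})$. The distribution of the array of contact intervals is unchanged by relabeling the individuals.
\label{as:trans}
\end{assumption}

Write $G_{ab}(u)=\Pr(C_{ji}(a,b)>u)$, so that $G_{ab}(u)=1$ for $-\infty\le u\le0$. Assumption \ref{as:trans} is the main structural restriction. The risk posed by an infected individual may depend in any way on the time since their infection and on both treatments, but not on $U$ or on calendar time. Entries of the same row may be dependent, which allows random infectious periods and superspreading.

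\begin{assumption}[Latent period]
The functions $G_{ab}$ are continuous, and $G_{ab}(\ell)=1$ for some $\ell>0$ and all $a,b$.
\label{as:latent}
\end{assumption}

The number $\ell$ need not be known, and may be arbitrarily small.

\begin{assumption}[Positivity]
For each $a$, $\bar F_a$ is continuous and strictly increasing on $[0,t^*]$, and $S_a(t^*|U)>0$ almost surely. For all $j$ and $\x$, $\Pr(C_{ji}(x_j,x_i)>t^*\text{ for all }i\ne j)>0$.
\label{as:pos}
\end{assumption}

\begin{assumption}[Active treatment]
The time $t_0=\inf\{t\ge0:\Pr(F_0(t|U)\ne F_1(t|U))>0\}$ is less than $t^*$.
\label{as:active}
\end{assumption}

Assumption \ref{as:active} asks only that the treatment change the external risk of some households at some time. The effect need not be monotone, and its average may be zero. If the vaccine is already acting when follow-up begins, then $t_0=0$.

A \emph{model} is a joint distribution of $U$, $\X$, and the potential times. A quantity is \emph{identified} if it has the same value in any two models that satisfy the stated assumptions and give the same distribution of the observed data.

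\section{Identification of potential infection outcomes}

A preliminary result shows that if the distribution of contact intervals were known, transmission could be removed from the data by weighting. It is a version of Ball's identity \citep{ball} with a separate deadline for each individual. All proofs are in the Appendix.

\begin{lem}
Suppose Assumptions \ref{as:rand}, \ref{as:trans}, and \ref{as:pos} hold. Fix $\x$, a set $A$ of individuals, and times $t_i\le t^*$ for $i\in A$. Let $K_j(w)=\Pr(w+C_{ji}(x_j,x_i)>t_i\text{ for all }i\in A\setminus\{j\})$. Then
\[
\E\left[\frac{\prod_{i\in A}\ind{T_i>t_i}}{\prod_{j=1}^nK_j(T_j)}\ \middle|\ \X=\x,\ U,\ W_1,\ldots,W_n\right]=\prod_{i\in A}\ind{W_i>t_i}.
\]
\label{lem:wald}
\end{lem}

Lemma \ref{lem:wald} suggests a way to check a proposed value of $(G_{0b},G_{1b})$. Call $g=(g_0,g_1)$ a \emph{candidate} if each $g_a$ is continuous and positive on $[0,t^*]$ and equals $1$ on $[-\infty,0]$. Define
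\[
R_t(g)=\frac{\ind{T_1>t}}{\prod_{j=2}^ng_{X_j}(t-T_j)},\qquad h_{s,a}(w)=\Pr(T_1\le s-w\mid X_1=1-a).
\]
Fix $b$, and let $\E_{ac}$ denote expectation given that $X_1=b$, $X_{n-1}=a$, $X_n=c$, and any other individuals are untreated. Consider two conditions on $g$, both stated in terms of observable quantities:
\begin{gather}
\E_{ac}[R_t(g)]\ \text{ does not depend on }(a,c),
\label{eq:E}\\
\Big(\sum_{c}(-1)^c\,\E_{0c}\big[h_{s,c}(T_n)R_t(g)\big]\Big)^2\le\sum_{a,c}(-1)^{a+c}\,\E_{ac}\big[h_{s,a}(T_{n-1})\,h_{s,c}(T_n)\big].
\label{eq:P}
\end{gather}
Condition \eqref{eq:E} says that once transmission is removed, the treatments of others do not affect individual $1$. Condition \eqref{eq:P} is a Cauchy--Schwarz inequality implied by shared exposure. The main result shows that these conditions determine the transmission process.

\begin{thm}[Identification under unrestricted shared exposure]
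Suppose $n\ge3$ and Assumptions \ref{as:rand}--\ref{as:active} hold.
\begin{enumerate}
\item[(a)] The time $t_0$ is identified, and the four functions $G_{ab}$ are identified on $[0,t^*-t_0]$. More generally, under each $\x$, the joint survival function of any $n-2$ contact intervals from the same individual is identified on $[0,t^*-t_0]^{n-2}$.
\item[(b)] If $t_0=0$, then $(G_{0b},G_{1b})$ is the only candidate that satisfies \eqref{eq:E} and \eqref{eq:P} for every $t\in[0,t^*]$ and all sufficiently small $s>0$.
\end{enumerate}
\label{thm:id}
\end{thm}

The role of the third individual can be seen from the proof. Consider the first lag at which a candidate departs from the truth. Shortly after this lag, the weights are wrong only for people infected at the very start of follow-up, and by Assumption \ref{as:latent} these people were infected from outside. The interaction contrast of \eqref{eq:E} in the treatments of two individuals is then the expectation of a square. It can vanish only if a certain convolution equation holds in almost every household, rather than merely on average. That equation forces the early effect of the vaccine to be the same in all households, in the sense of \eqref{eq:homog} below. In that case the right side of \eqref{eq:P} is zero, and the inequality becomes a second equation, which rules out the candidate.

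With four or more individuals, Theorem \ref{thm:id} also identifies dependence within rows. It therefore distinguishes a household that was exposed to a common source from one that contained a superspreader.

For the rest of this section we take $t_0=0$.

\begin{cor}[Identification of average potential infection outcomes]
Suppose $n\ge3$ and Assumptions \ref{as:rand}--\ref{as:active} hold with $t_0=0$. For $t\le t^*$, the average controlled outcome is identified by
\[
\E[Y_i(t;\w,\x)]=1-\E\left[\ind{T_i>t}\prod_{j\ne i}\frac{G_{x_jx_i}(t-w_j)}{G_{x_jx_i}(t-T_j)}\ \middle|\ \X=\x\right].
\]
If $n\ge4$, or if the contact intervals within a row are independent under each $\x$, then the average natural outcome $\E[Y_i(t;W_j(x_j'),\x)]$ is also identified for $x_j'=0,1$.
\label{cor:po}
\end{cor}

Theorem \ref{thm:id}(b) yields an estimator that requires no model for $U$. Suppose a number $0<\ell_0\le\min(\ell,t^*)$ is known. Let $\mathcal L(g)$ be the largest violation of \eqref{eq:E} or \eqref{eq:P} over $t\le t^*$ and $s\le\ell_0$. Let $\hat{\mathcal L}_N(g)$ be the same quantity computed from the empirical distribution of $N$ households.

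\begin{cor}[Consistent estimation]
Under the assumptions of Theorem \ref{thm:id}(b), let $\mathcal G$ be a set of candidates that is compact in the supremum norm and contains $(G_{0b},G_{1b})$. If $\hat g_N\in\mathcal G$ minimizes $\hat{\mathcal L}_N$ over $\mathcal G$ to within $1/N$, then almost surely $\hat g_N\to(G_{0b},G_{1b})$ uniformly on $[0,t^*]$.
\label{cor:est}
\end{cor}

\subsection{Binary outcomes}

Infection times are often unavailable. Suppose instead that households of three are tested after an outbreak has ended, so that we observe only $\X$ and $Y_i=\ind{T_i<\infty}$. Let
\[
q_{ab}=\Pr(C_{ji}(a,b)=\infty),\qquad e_a=\Pr(W_i(a)<\infty\mid U).
\]
The distribution of $U$ enters the data only through the moment vector $\M=(\E[e_0^ke_1^l])_{1\le k+l\le3}$. The possible values of $\M$ form a convex subset of $\mathbb R^9$, which has nonempty interior because distinct monomials are linearly independent on $[0,1]^2$. For fixed $b$, consider the following conditions on positive unknowns $(g_0,g_1)$:
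\begin{equation}
\begin{aligned}
&\E\big[(1-Y_1)\,g_a^{-Y_2}g_c^{-Y_3}\mid\X=(b,a,c)\big]&&\text{is the same for }(a,c)=(0,0),(0,1),(1,1),\\
&\E\big[(1-Y_1)(1-Y_2)\,g_a^{-2Y_3}\mid\X=(b,b,a)\big]&&\text{is the same for }a=0,1.
\end{aligned}
\label{eq:bin}
\end{equation}
These are three equations, each at most quadratic in $(1/g_0,1/g_1)$.

\begin{thm}[Identification from binary outcomes]
Suppose $n=3$, Assumptions \ref{as:rand}--\ref{as:trans} hold, and the contact intervals within a row are independent under each $\x$. For every $q\in(0,1]^4$ there is a nonzero polynomial $\Pi_q$ with the following property. If $\Pi_q(\M)\ne0$, then for each $b$ the only positive solution of \eqref{eq:bin} is $(q_{0b},q_{1b})$, and the Jacobian of the equations has rank two there. In particular, $q$ is identified.
\label{thm:bin}
\end{thm}

Unlike Theorem \ref{thm:id}, this result excludes a set of moment vectors, which has Lebesgue measure zero. Only the true model must avoid this set. Outside it, minimum distance estimation from \eqref{eq:bin} over a compact neighborhood of the truth is $\sqrt N$-consistent and asymptotically normal by standard theory \citep{newey}.

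\section{Causal estimands}

The following contrasts were introduced in \citep{clc}. We display the treatments in the order $(x_i,x_j)$.

\begin{defn}[Contagion, susceptibility, and infectiousness effects]
The controlled effects are
\begin{align*}
\CE(t,w_j,w_j',\x)&=\E[Y_i(t;w_j,\x)-Y_i(t;w_j',\x)],\\
\SE(t,w_j,x_j)&=\E[Y_i(t;w_j,(1,x_j))-Y_i(t;w_j,(0,x_j))],\\
\IE(t,w_j,x_i)&=\E[Y_i(t;w_j,(x_i,1))-Y_i(t;w_j,(x_i,0))].
\end{align*}
The natural effects $\CE(t,\x)$, $\SE(t,x_j)$, and $\IE(t,x_i)$ replace $(w_j,w_j')$ by $(W_j(0),W_j(1))$ in the first line, $w_j$ by $W_j(x_j)$ in the second, and $w_j$ by $W_j(0)$ in the third.
\end{defn}

By Corollary \ref{cor:po}, when $t_0=0$ households of three identify all the controlled effects. For example,
\begin{equation}
\IE(t,w_j,b)=\big(1-\bar F_b(t)\big)\big(G_{0b}(t-w_j)-G_{1b}(t-w_j)\big).
\label{eq:IE}
\end{equation}
Households of four, or of three with independent contacts, identify the natural effects as well. Theorem \ref{thm:bin} identifies the usual vaccine efficacy for infectiousness, $1-(1-q_{10})/(1-q_{00})$, without infection times whenever $q_{00}<1$ and $\Pi_q(\M)\neq0$.

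\section{Comparison to other designs and assumptions}

Much of the causal literature on infectiousness concerns pairs, and much of the literature on homophily concerns studies with no intervention. The next result shows that Theorem \ref{thm:id} fails in both settings. It also shows that Assumption \ref{as:trans} cannot simply be dropped. Call two models \emph{equivalent} if they give the same distribution of the observed data.

\begin{thm}
Fix $0<\ell<t^*$.
\begin{enumerate}
\item[(a)] Let $n=2$. There are two equivalent models satisfying Assumptions \ref{as:rand}--\ref{as:active}, with $t_0=0$ and $W_i(1)\ge W_i(0)$, such that $\IE(t,w_j,0)$ is positive in one and negative in the other whenever $w_j+\ell<t\le t^*$. There are also two equivalent models satisfying these conditions, of which exactly one has transmission.
\item[(b)] For every $n\ge2$, there are two equivalent models satisfying Assumptions \ref{as:rand}--\ref{as:pos}, with a treatment that has no effect, of which exactly one has transmission.
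\item[(c)] Suppose Assumption \ref{as:trans} is required to hold only conditionally on $U$, so that contact intervals may depend on $U$. For every $n\ge2$ and $t\in(\ell,t^*]$, there are two equivalent models satisfying the other assumptions in which $\IE(t,0)$ has opposite signs.
\end{enumerate}
\label{thm:sharp}
\end{thm}

In other words, three is the smallest household size for which Assumptions \ref{as:rand}--\ref{as:active} guarantee identification. The examples in part (a) use a vaccine whose effect on external infection differs between households. Pairs do suffice if this effect is known to be a constant hazard ratio and exposure is smooth.

\begin{thm}
Let $n=2$. Consider the models that satisfy Assumptions \ref{as:rand}--\ref{as:trans} and \ref{as:pos}, in which each $G_{ab}$ is continuous and $W_i(a)$ has hazard $\theta^a\alpha(t,U)$ given $U$. Suppose that $0<\theta\ne1$, that $\alpha(\cdot,U)$ is continuously differentiable, that $\E[\alpha(0,U)]>0$, and that $\E[\sup_{t\le t^*}(\alpha^2+|\partial_t\alpha|)]<\infty$. Within this class, $\theta$ is identified, and the $G_{ab}$ are identified on $[0,t^*]$.
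\label{thm:pairs}
\end{thm}

No latent period is needed here. Theorem \ref{thm:pairs} thus covers the hazard model used for simulation in \citep{clc}, without covariates, when its common external hazard is replaced by an unknown smooth random function specific to each partnership.

\section{Application: a hypothetical vaccine trial}

An exact calculation shows how much shared exposure can matter. Let $U$ be exponential with mean one, and let $W_i(a)$ have hazard $\alpha U\theta^a$. Consider an untreated individual $i$ whose partner $j$ has treatment $a$, so that $\Pr(W_i>t,W_j>w)=\{1+\alpha(t+\theta^aw)\}^{-1}$. If $j$ is infected at a fixed time $w\le t$, then $i$ escapes infection until $t$ with probability $G_{a0}(t-w)/(1+\alpha t)$. The formula in Theorem 1 of \citep{clc}, applied to pairs although its independence assumption fails, instead gives
\[
\tilde S_a(t;w)=\{1+\alpha(1+\theta^a)w\}^{-1/(1+\theta^a)}\left\{\frac{1+\alpha(1+\theta^a)w}{1+\alpha(\theta^aw+t)}\right\}^2G_{a0}(t-w).
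\]
The implied probability of transmission within time $t$ is $1-\tilde S_a(t;0)/\tilde S_a(t;t)$.

Table \ref{tab} uses $\alpha=0.2$, $\theta=0.4$, and $t=2$, as in the first simulation of \citep{clc}. A disease that cannot be transmitted appears strongly contagious. A vaccine that prevents $90\%$ of transmission appears to prevent $39\%$. The true values are identified in households of three by Theorem \ref{thm:id}, provided there is a latent period. They are identified in pairs by Theorem \ref{thm:pairs}, provided the hazard ratio is known to be constant.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\hline
Scenario & Estimand & True value & Ignoring $U$\\
\hline
No transmission & $\CE(2,0,2,\mathbf 0)$ & 0.00 & 0.24\\[3pt]
Transmission & $1-G_{00}(2)$ & 0.30 & 0.52\\
 & $1-G_{10}(2)$ & 0.03 & 0.32\\
 & Efficacy for infectiousness & 0.90 & 0.39\\
\hline
\end{tabular}
\caption{Population values under an unmeasured exponential shared exposure.}
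\label{tab}
\end{table}

\section{Discussion}

We have shown that a randomized vaccine can separate transmission from shared exposure, even when the vaccine changes infectiousness and nothing is known about the distribution of the exposure. The design requirement is that households contain at least three people whose treatments are randomized individually.

Our assumptions and those of \citep{clc,ckc} are not nested. We allow unmeasured shared exposure, but we restrict the way transmission occurs. In particular, Assumption \ref{as:trans} excludes unmeasured traits, such as prior immunity or an all-or-nothing response to the vaccine, that protect against both external and household infection. Theorem \ref{thm:sharp}(c) shows that some restriction on confounding of transmission is unavoidable, though a weaker one may suffice. We also treat household members as symmetric given $U$. We do not know whether the latent period can be removed from Theorem \ref{thm:id}.

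Finally, identification does not imply precision. The proof of Theorem \ref{thm:id} relies on households with early infections, and Corollary \ref{cor:est} gives no rate of convergence. Large samples may be needed. Since \eqref{eq:E} and \eqref{eq:bin} compare means of bounded variables across randomized arms, they can be tested at any proposed parameter value. Inverting these tests gives confidence sets that remain valid when identification is weak.

\begin{thebibliography}{99}
\small
\bibitem{abbring} J.~H. Abbring and G.~J. van den Berg. The nonparametric identification of treatment effects in duration models. \emph{Econometrica}, 71:1491--1517, 2003.
\bibitem{ball} F.~Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Advances in Applied Probability}, 18:289--310, 1986.
\bibitem{ckc} X.~Cai, E.~Kenah, and F.~W. Crawford. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493, 2021.
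\bibitem{clc} X.~Cai, W.~W. Loh, and F.~W. Crawford. Identification of causal intervention effects under contagion. arXiv:1912.04151, 2019.
\bibitem{clark} D.~A. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197, 2026.
\bibitem{egami} N.~Egami and E.~J. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. \emph{Journal of the Royal Statistical Society B}, 86:487--511, 2024.
\bibitem{hh} M.~E. Halloran and M.~G. Hudgens. Causal inference for vaccine effects on infectiousness. \emph{International Journal of Biostatistics}, 8(2), 2012.
\bibitem{hs} M.~E. Halloran and C.~J. Struchiner. Causal inference in infectious diseases. \emph{Epidemiology}, 6:142--151, 1995.
\bibitem{kenah11} E.~Kenah. Contact intervals, survival analysis of epidemic data, and estimation of $R_0$. \emph{Biostatistics}, 12:548--566, 2011.
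\bibitem{kenah13} E.~Kenah. Non-parametric survival analysis of infectious disease data. \emph{Journal of the Royal Statistical Society B}, 75:277--303, 2013.
\bibitem{longini} I.~M. Longini and J.~S. Koopman. Household and community transmission parameters from final distributions of infections in households. \emph{Biometrics}, 38:115--126, 1982.
\bibitem{martinussen} T.~Martinussen, S.~Vansteelandt, E.~J. Tchetgen Tchetgen, and D.~M. Zucker. Instrumental variables estimation of exposure effects on a time-to-event endpoint using structural cumulative survival models. \emph{Biometrics}, 73:1140--1149, 2017.
\bibitem{newey} W.~K. Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245. Elsevier, 1994.
\bibitem{omalley} A.~J. O'Malley, F.~Elwert, J.~N. Rosenquist, A.~M. Zaslavsky, and N.~A. Christakis. Estimating peer effects in longitudinal dyadic data using instrumental variables. \emph{Biometrics}, 70:506--515, 2014.
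\bibitem{rhodes} P.~H. Rhodes, M.~E. Halloran, and I.~M. Longini. Counting process models for infectious disease data: distinguishing exposure to infection from susceptibility. \emph{Journal of the Royal Statistical Society B}, 58:751--762, 1996.
\bibitem{st} C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods \& Research}, 40:211--239, 2011.
\bibitem{sharker} Y.~Sharker et al. Pairwise accelerated failure time regression models for infectious disease transmission in close-contact groups with external sources of infection. arXiv:1901.04916.
\bibitem{small} D.~S. Small. Mediation analysis without sequential ignorability: using baseline covariates interacted with random assignment as instrumental variables. \emph{Journal of Statistical Research}, 46:91--103, 2012.
\bibitem{starck} V.~Starck. Causal peer effect analysis with irreversible decisions. arXiv:2511.02764, version of December 2026.
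\bibitem{titchmarsh} E.~C. Titchmarsh. The zeros of certain integral functions. \emph{Proceedings of the London Mathematical Society (2)}, 25:283--302, 1926.
\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{vt} T.~J. VanderWeele and E.~J. Tchetgen Tchetgen. Bounding the infectiousness effect in vaccine trials. \emph{Epidemiology}, 22:686--693, 2011.
\bibitem{vth} T.~J. VanderWeele, E.~J. Tchetgen Tchetgen, and M.~E. Halloran. Components of the indirect effect in vaccine trials: identification of contagion and infectiousness effects. \emph{Epidemiology}, 23:751--761, 2012.
\bibitem{vg} G.~Ver Steeg and A.~Galstyan. Statistical tests for contagion in observational social network studies. In \emph{Proceedings of AISTATS}, 2013. arXiv:1211.4889.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:wald}]
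Condition throughout on $\X=\x$, $U$, and $W_1,\ldots,W_n$. The rows remain independent, with their unconditional distributions. Let $I_j$ indicate that $T_j+C_{ji}>t_i$ for all $i\in A\setminus\{j\}$. By \eqref{eq:T},
\[
\prod_{i\in A}\ind{T_i>t_i}=\prod_{i\in A}\ind{W_i>t_i}\prod_{j=1}^nI_j .
\]
It therefore suffices to show that $\prod_jI_j/K_j(T_j)$ has mean one.

Reveal the rows one at a time. After the rows of $j_1,\ldots,j_{k-1}$ have been revealed, give each remaining individual $i$ the provisional time $\min\{W_i,\min_{l<k}(T_{j_l}+C_{j_li})\}$. Let $j_k$ be the individual with the smallest provisional time, breaking ties by label. Since contact intervals are positive, this time equals $T_{j_k}$. Thus $j_k$ and $T_{j_k}$ are determined by the rows already revealed, and given those rows, the row of $j_k$ has its unconditional distribution. The factor $I_{j_k}/K_{j_k}(T_{j_k})$ then has conditional mean one, and the earlier factors are known. Taking conditional expectations for $k=n,\ldots,1$ completes the proof.
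\end{proof}

For a function $v$ and a finite signed measure $\kappa$ on $[0,\varepsilon]$, write $(v*\kappa)(r)=\int_{[0,r]}v(r-w)\,\kappa(dw)$.

\begin{lem}
Let $v$ be continuous on $[0,\varepsilon]$ and not identically zero on $[0,\delta]$ for any $\delta>0$. If $v*\kappa=0$ on $[0,\varepsilon]$, then $\kappa([0,s])=0$ for all $s<\varepsilon$.
\label{lem:titch}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:titch}]
Titchmarsh's convolution theorem \citep{titchmarsh} states that if $f_1,f_2\in L^1(0,\varepsilon)$ and $f_1*f_2=0$ almost everywhere on $(0,\varepsilon)$, then $f_k=0$ almost everywhere on $(0,\lambda_k)$ for some $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\ge\varepsilon$. Take $f_1=v$ and $f_2(s)=\kappa([0,s])$. Their convolution is the indefinite integral of $v*\kappa$, so it vanishes. The hypothesis on $v$ forces $\lambda_1=0$. Hence $f_2=0$ almost everywhere, and by right continuity everywhere on $[0,\varepsilon)$.
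\end{proof}

We prove the uniqueness statement in Theorem \ref{thm:id} for several recipients at once. Let $A=\{1,\ldots,m\}$ with $1\le m\le n-2$. Fix treatments $b_i$ and offsets $d_i\ge0$ for $i\in A$, and put
\[
\Gamma_a(u)=\Pr\big(C_{ni}(a,b_i)>u-d_i\text{ for all }i\in A\big).
\]
By Assumptions \ref{as:latent} and \ref{as:pos}, $\Gamma=(\Gamma_0,\Gamma_1)$ is a candidate. Let $\E_{ac}$ now denote expectation given $X_i=b_i$ for $i\in A$, $X_{n-1}=a$, $X_n=c$, and all other treatments zero. Let $K_{j,t}$ be the function $K_j$ of Lemma \ref{lem:wald} for the deadlines $t_i=t-d_i$. For $j\notin A$ we have $K_{j,t}(w)=\Gamma_{x_j}(t-w)$. Define
\begin{equation}
R_t(g)=\prod_{i\in A}\frac{\ind{T_i>t-d_i}}{K_{i,t}(T_i)}\ \prod_{j\notin A}\frac1{g_{X_j}(t-T_j)}.
\label{eq:Rgen}
\end{equation}
This is a bounded function of the observed data. When $m=1$ and $d_1=0$, we have $K_{1,t}=1$, and the definitions reduce to those of the main text.

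\begin{lem}
Suppose Assumptions \ref{as:rand}--\ref{as:active} hold with $t_0=0$, and define $R_t$ by \eqref{eq:Rgen}. Then $\Gamma$ satisfies \eqref{eq:E} and \eqref{eq:P} for all $t\in[0,t^*]$ and $s\le\min(\ell,t^*)$. Any candidate that satisfies them for all $t\in[0,t^*]$ and all sufficiently small $s$ equals $\Gamma$.
\label{lem:unique}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
No infection is transmitted by time $\ell$. Therefore, almost surely,
\begin{equation}
\text{for each $j$, either }T_j=W_j\text{ or }\ell<T_j\le W_j.
\label{eq:early}
\end{equation}
For $s\le\min(\ell,t^*)$ it follows that $h_{s,a}(w)=\bar F_{1-a}(s-w)$. This vanishes for $w\ge s$, so $h_{s,a}(T_j)=h_{s,a}(W_j)$. Put
\[
B_a(s)=\int\bar F_{1-a}(s-w)\,F_a(dw|U),\qquad\sigma_t=\prod_{i\in A}S_{b_i}(t-d_i|U)\in(0,1].
\]
By Assumptions \ref{as:rand} and \ref{as:shared}, the right side of \eqref{eq:P} equals $\E[(B_0(s)-B_1(s))^2]$. By Lemma \ref{lem:wald}, $\E_{ac}[R_t(\Gamma)]=\E[\sigma_t]$, and the left side of \eqref{eq:P} at $\Gamma$ equals $(\E[\sigma_t(B_0(s)-B_1(s))])^2$. The first claim follows from the Cauchy--Schwarz inequality.

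Now let $g\ne\Gamma$ be a candidate that satisfies the conditions, and let $z_a=\Gamma_a/g_a$. These functions are continuous and positive, and equal $1$ on $[-\infty,0]$. Define
\[
u_0=\sup\{u\in[0,t^*]:z_0=z_1=1\text{ on }[0,u]\}<t^*,\qquad\varepsilon=\min(\ell,t^*-u_0),
\]
and let $v_a(r)=z_a(u_0+r)-1$ for $r\in[0,\varepsilon]$. By the definition of $u_0$, at least one of $v_0$ and $v_1$ satisfies the hypothesis of Lemma \ref{lem:titch}. Let $\mu_a$ be the random measure $F_a(dw|U)$ restricted to $[0,\varepsilon]$, let $\bar\mu_a$ be its mean, and put $D_a=v_a*\mu_a$. For $t=u_0+r$ with $r\in[0,\varepsilon]$,
\[
1+D_a(r)=\E[z_a(t-W_j(a))\mid U]>0 .
\]
Since $z_a(t-w)=1$ for $w\ge r$, and $r\le\ell$, \eqref{eq:early} gives
\begin{equation}
R_t(g)=R_t(\Gamma)\prod_{j\notin A}z_{X_j}(t-W_j).
\label{eq:ratio}
\end{equation}
Let $\omega_r=\sigma_t\,(1+D_0(r))^{n-m-2}$, which is a positive and bounded function of $U$.

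First, we show that $D_0=D_1$ in almost every household. By \eqref{eq:ratio}, Lemma \ref{lem:wald}, and Assumption \ref{as:shared},
\[
\E_{ac}[R_t(g)]=\E\big[\omega_r\,(1+D_a(r))(1+D_c(r))\big].
\]
Hence \eqref{eq:E} implies
\[
0=\sum_{a,c}(-1)^{a+c}\,\E_{ac}[R_t(g)]=\E\big[\omega_r\,(D_0(r)-D_1(r))^2\big].
\]
So $D_0(r)=D_1(r)$ almost surely, for each $r$. The functions $D_a$ are continuous in $r$, because $v_a$ is continuous and $v_a(0)=0$. The equality therefore holds almost surely for all $r$ at once. Taking expectations as well, we obtain
\begin{equation}
v_0*\mu_0=v_1*\mu_1\quad\text{and}\quad v_0*\bar\mu_0=v_1*\bar\mu_1\qquad\text{on }[0,\varepsilon].
\label{eq:conv}
\end{equation}

Second, we show that the right side of \eqref{eq:P} vanishes. Let $\kappa$ be the restriction of $\mu_0*\bar\mu_1-\mu_1*\bar\mu_0$ to $[0,\varepsilon]$. By \eqref{eq:conv}, on $[0,\varepsilon]$,
\begin{align*}
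v_0*\kappa&=(v_1*\mu_1)*\bar\mu_1-(v_1*\bar\mu_1)*\mu_1=0,\\
v_1*\kappa&=(v_0*\bar\mu_0)*\mu_0-(v_0*\mu_0)*\bar\mu_0=0.
\end{align*}
Since $\kappa([0,s])=B_0(s)-B_1(s)$, Lemma \ref{lem:titch} shows that almost surely
\begin{equation}
B_0(s)=B_1(s)\qquad\text{for all }s<\varepsilon.
\label{eq:homog}
\end{equation}

Third, we show that $v_0=v_1$. Fix $r\in[0,\varepsilon]$ and $t=u_0+r$. By \eqref{eq:homog} and \eqref{eq:P}, for small $s$ the quantity $\E_{0c}[h_{s,c}(T_n)R_t(g)]$ is the same for $c=0$ and $c=1$. By \eqref{eq:ratio} and Lemma \ref{lem:wald}, it equals $\int z_c(t-w)\,\nu_{s,c}(dw)$, where
\[
\nu_{s,c}(dw)=\E\big[\omega_r\,(1+D_0(r))\,\bar F_{1-c}(s-w)\,F_c(dw|U)\big]
\]
is a nonnegative measure on $[0,s]$. Its total mass is $\E[\omega_r(1+D_0(r))B_c(s)]$. This mass does not depend on $c$, by \eqref{eq:homog}. It is positive because $\E[B_c(s)]=\int\bar F_{1-c}(s-w)\,\bar F_c(dw)>0$ by Assumption \ref{as:pos}. Dividing by the mass, we find that an average of $z_0$ over $[t-s,t]$ equals an average of $z_1$ over the same interval. Letting $s\downarrow0$ gives $z_0(t)=z_1(t)$.

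Finally, the common function $v=v_0=v_1$ satisfies the hypothesis of Lemma \ref{lem:titch}, and $v*(\mu_0-\mu_1)=0$ by \eqref{eq:conv}. Thus almost surely $F_0(s|U)=F_1(s|U)$ for all $s<\varepsilon$. This contradicts $t_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Part (b) is Lemma \ref{lem:unique} with $m=1$ and $d_1=0$.

For part (a), first consider two equivalent models, both with $t_0=0$. We show by induction on $m\le n-2$ that they have the same joint survival functions for $m$ contact intervals from one individual. The functions $K_{i,t}$, $i\in A$, involve only $m-1$ contact intervals, so they agree in the two models. (They equal $1$ when $m=1$.) Conditions \eqref{eq:E} and \eqref{eq:P} are therefore the same in both models. By Lemma \ref{lem:unique}, the pair $\Gamma$ of the second model satisfies them, and so equals the pair $\Gamma$ of the first. Every point $(u_1,\ldots,u_m)\in[0,t^*]^m$ has the form $(u-d_1,\ldots,u-d_m)$ with $u=\max_iu_i$ and $d_i\ge0$. This completes the induction.

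For general $t_0$, note that $\min_iT_i=\min_iW_i$. Hence
\[
\Pr(\min_iT_i>t\mid\X=\x)=\E\Big[\prod_iS_{x_i}(t|U)\Big].
\]
The interaction contrast of this probability in $(x_{n-1},x_n)$, with all other treatments zero, is $\E[S_0(t|U)^{n-2}(S_0(t|U)-S_1(t|U))^2]$. It is positive exactly when $\Pr(F_0(t|U)\ne F_1(t|U))>0$, so $t_0$ is identified.

Because $\bar F_a$ is continuous, almost surely $F_a(\cdot|U)$ has no jump at $t_0$. Thus $S_0(t_0|U)=S_1(t_0|U)$ almost surely. Call the common value $S(U)$. Condition on $\min_iT_i>t_0$, an event whose probability given $(U,\X)$ is $S(U)^n>0$. After conditioning, $U$ is still independent of $\X$, and its distribution has the same null sets as before. The variables $W_i-t_0$ are independent given $(U,\X)$, with survival functions $S_{X_i}(t_0+\cdot\,|U)/S(U)$. The contact intervals are unaffected. The times $T_i-t_0$ therefore follow a model that satisfies Assumptions \ref{as:rand}--\ref{as:active}, with follow-up $t^*-t_0$ and a treatment that acts from time zero. The first case applies to this model.
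\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:po}]
By Assumption \ref{as:trans}, $1-\E[Y_i(t;\w,\x)]=(1-\bar F_{x_i}(t))\prod_{j\ne i}G_{x_jx_i}(t-w_j)$. Lemma \ref{lem:wald} with $A=\{i\}$ gives the stated formula, and Theorem \ref{thm:id} identifies the functions in it. Similarly,
\[
1-\E[Y_i(t;W_j(x_j'),\x)]=\E\big[\ind{W_i(x_i)>t}\,G_{x_jx_i}(t-W_j(x_j'))\big].
\]
The right side is determined by $G_{x_jx_i}$ and the probabilities $\Pr(W_i(x_i)>t,W_j(x_j')>s)$ for $s\le t$. Lemma \ref{lem:wald} with $A=\{i,j\}$ expresses these through the observed distribution and the joint survival functions of two contact intervals from one individual. Those are identified by Theorem \ref{thm:id} if $n\ge4$, and are products of the $G_{ab}$ under independence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
The members of $\mathcal G$ are equicontinuous and uniformly bounded away from zero, and each $\bar F_a$ is continuous. So the functions $\prod_{j\ge2}g_{x_j}(t-T_j)^{-1}$ and $h_{s,a}(T_j)$, indexed by $(g,t,s)$, form totally bounded sets in the supremum norm. Their products with one another and with the indicators $\ind{T_1>t}$ form Glivenko--Cantelli classes. The empirical version of $h_{s,a}$ also converges uniformly. Hence $\sup_{\mathcal G}|\hat{\mathcal L}_N-\mathcal L|\to0$ almost surely. The function $\mathcal L$ is continuous on $\mathcal G$, and by Lemma \ref{lem:unique} it vanishes exactly at the truth. Thus $\mathcal L(\hat g_N)\to0$, and every limit point of $\hat g_N$ in the compact set $\mathcal G$ is the truth.
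\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bin}]
Take $b=0$. The case $b=1$ follows by exchanging the treatment labels. Let $z_a=q_{a0}/g_a$. Let $(\tilde Y_2,\tilde Y_3)$ be the final outcome when individual $1$ is removed and the others have treatments $(a,c)$. The conditional mean of $z_a^{\tilde Y_2}z_c^{\tilde Y_3}$ given $U$ is
\begin{align*}
\Phi_{ac}={}&(1-e_a+e_az_a)(1-e_c+e_cz_c)\\
&+e_a(1-e_c)(1-q_{ac})z_a(z_c-1)+e_c(1-e_a)(1-q_{ca})z_c(z_a-1).
\end{align*}
We have $Y_1=0$ exactly when $W_1=\infty$ and nobody infected in this smaller epidemic contacts individual $1$. In that case $(Y_2,Y_3)=(\tilde Y_2,\tilde Y_3)$. By independence of the contacts, the first expectation in \eqref{eq:bin} is $\E[(1-e_0)\Phi_{ac}]$. Likewise, the second is $\E[(1-e_0)^2(1-e_a+e_az_a^2)]$. So \eqref{eq:bin} says that $\E[(1-e_0)P_k]=0$ for $k=1,2,3$, where
\[
P_1=\Phi_{00}-\Phi_{11},\qquad P_2=\Phi_{01}-\Phi_{00},\qquad P_3=(1-e_0)\big\{e_0(z_0^2-1)-e_1(z_1^2-1)\big\}.
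\]
All three vanish when $z=(1,1)$, so the truth is always a solution. Each $P_k$ is a polynomial in $(e_0,e_1)$ of degree at most two with no constant term. The equations thus have the form $L_z\M=0$, where $L_z$ is a $3\times9$ matrix with entries polynomial in $z$. Its rank is the dimension of the span of $P_1,P_2,P_3$.

Let $z\in(0,\infty)^2$ differ from $(1,1)$, and restrict the polynomials to the line $e_0=1$. The polynomial $P_3$ is nonzero but vanishes on this line. On the line, $P_1$ equals $z_0^2-1$ at $e_1=0$ and $z_0^2-z_1^2$ at $e_1=1$, and these are not both zero. So $L_z$ has rank at least two. Moreover, on the line, $P_1$ has $e_1^2$ coefficient $-(z_1-1)\{(2q_{11}-1)z_1-1\}$, while $P_2$ is affine in $e_1$ and equals $z_0(z_1-z_0)$ at $e_1=1$. So $L_z$ has rank three unless $z$ lies on one of at most three lines.

We use two facts about semialgebraic sets \citep[Chapter 4]{dries}. Projection does not increase dimension, and a set with fibers of dimension at most $k$ over a base of dimension $d$ has dimension at most $d+k$. The set of pairs $(z,\M)$ with positive $z\ne(1,1)$ and $L_z\M=0$ therefore has dimension at most $\max(2+6,1+7)=8$. The same is true of its projection to $\mathbb R^9$.

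The Jacobian has rank less than two only if $\E[(1-e_0)\dot P_k]=0$ for all $k$, where $\dot P_k$ is the derivative at $z=(1,1)$ in some unit direction $\zeta$. Now $\dot P_3=2(1-e_0)(\zeta_0e_0-\zeta_1e_1)$ is nonzero and vanishes on the line $e_0=1$. On that line $\dot P_1$ takes the values $2\zeta_0$ and $2(\zeta_0-\zeta_1)$, which are not both zero. So $\dot P_1$ and $\dot P_3$ are linearly independent, and the moment vectors in question again form a set of dimension at most $1+7=8$.

The union of these exceptional sets over $b$ is semialgebraic of dimension at most $8$. It therefore lies in the zero set of a nonzero polynomial $\Pi_q$. The escape probabilities of any equivalent model also solve \eqref{eq:bin}, so they equal $q$ when $\Pi_q(\M)\ne0$.
\end{proof}

The examples in Theorem \ref{thm:sharp}(a) and (b) use the following distribution of shared exposure. Let $y_1,\ldots,y_n$ be independent draws from a distribution $\lambda$ on a space of exposure events, and let $y_0=\varnothing$ denote no exposure. Let $\pi=(\pi_0,\ldots,\pi_n)$ be independent of these and uniform on the simplex. Given $U=(y,\pi)$, each individual independently receives $y_l$ with probability $\pi_l$. Let $Q$ be the joint distribution of the $n$ values received.

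\begin{lem}
There is $\eta_n>0$ with the following property. If $f$ is symmetric, $|f|\le\eta_n$, and $\int f\,dQ=0$, then the construction above yields the distribution $(1+f)Q$ when the distribution of $U$ is reweighted by a suitable density with values in $[1/2,3/2]$.
\label{lem:perturb}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
For $\tau\in\{0,\ldots,n\}^n$, write $y_\tau=(y_{\tau_1},\ldots,y_{\tau_n})$ and $\pi^\tau=\prod_i\pi_{\tau_i}$. Then $\int\chi\,dQ=\sum_\tau\E[\pi^\tau]\,\E[\chi(y_\tau)]$ for bounded $\chi$. The distinct monomials $J$ of degree $n$ in $\pi$ are linearly independent on the simplex. So there are polynomials $\psi_J(\pi)$ with $\E[\psi_JJ']=\E[J]\,\ind{J=J'}$ for all such monomials $J,J'$. By symmetry, $f(y_\tau)$ depends on $\tau$ only through the monomial $J=\pi^\tau$. Call it $f_J(y)$, and let $\rho(U)=\sum_Jf_J(y)\psi_J(\pi)$. Then
\[
\E\Big[\rho(U)\sum_\tau\pi^\tau\chi(y_\tau)\Big]=\sum_\tau\E[\pi^\tau]\,\E[f(y_\tau)\chi(y_\tau)]=\int\chi f\,dQ.
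\]
Taking $\chi=1$ shows that $\E[\rho]=0$. If $\eta_n\sum_J\sup|\psi_J|\le1/2$, then $1+\rho$ is the required density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\Omega=(0,t^*]\cup\{\infty\}$. In all models, treatments are independent fair coin flips.

(a) Fix $\theta\in(0,1)$ and let $\varphi(u)=\max(u-\ell,0)$. Start from functions $G_{ab}$ that satisfy Assumptions \ref{as:latent} and \ref{as:pos}, and for $u\le t^*$ put
\[
G^\eta_{a0}(u)=\frac{G_{a0}(u)}{1+\eta\,\theta^{-a}\varphi(u)},\qquad G^\eta_{a1}(u)=G_{a1}(u).
\]
We show that if $|\eta|$ is small and the functions $G^\eta_{a0}$ are nonincreasing, then $G$ and $G^\eta$ belong to equivalent models.

Let an exposure event be a pair $(s,\xi)$, where $s$ is uniform on $(0,t^*]$ and $\xi$ is an independent Bernoulli$(\theta)$ variable. An individual who receives $(s,1)$ has $W(0)=W(1)=s$. One who receives $(s,0)$ has $W(0)=s$ and $W(1)=\infty$. One who receives $\varnothing$ has both times infinite. The assumptions on external infection hold with $t_0=0$, and they continue to hold after reweighting as in Lemma \ref{lem:perturb}.

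Let $Q_{ac}$ be the distribution of $(W_1(a),W_2(c))$. Since $\E[\pi_l\pi_{l'}]=1/12$ for $l\ne l'$, we have, for $s\le t\le t^*$,
\[
Q_{a0}(ds\times(t,\infty])=\theta^ak(t)\,ds,\qquad k(t)=\frac{2-t/t^*}{6t^*}.
\]
The observed distribution given $\X=(a,c)$ agrees with $Q_{ac}$ on the diagonal of $\Omega^2$. Off the diagonal it is determined by
\begin{equation}
\Pr(T_1\in ds,\,T_2>t\mid\X=(a,c))=G_{ac}(t-s)\,Q_{ac}(ds\times(t,\infty]),\qquad s\le t\le t^*,
\label{eq:pair}
\end{equation}
and by the same formula with the individuals exchanged.

Define a signed measure $\Lambda$ on $\{(s,t)\in\Omega^2:s<t\}$ by $\Lambda(ds\times(t,\infty])=\varphi(t-s)k(t)\,ds$ for $s\le t\le t^*$. It has the bounded density $-\partial_t\{\varphi(t-s)k(t)\}$ where $t$ is finite, and the bounded density $\varphi(t^*-s)k(t^*)$ on the line $t=\infty$. Its first marginal is zero, because $\varphi(0)=0$. Transfer $\Lambda$ to pairs of exposure events by the map $(s,t)\mapsto((s,1),(t,0))$, reading $(\infty,0)$ as $\varnothing$, and call the result $\tilde\Lambda$. Under treatments $(a,c)$, the measure that $\tilde\Lambda$ induces on external infection times is $\Lambda$ if $c=0$. If $c=1$ it is zero, since the second time is then always infinite and the first marginal vanishes.

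Let $\top$ denote exchange of coordinates. The measure $\tilde\Lambda+\tilde\Lambda^\top$ is symmetric and has total mass zero. It has a bounded density with respect to $Q$, because $Q$ dominates a positive multiple of $(\lambda+\delta_\varnothing)^{\otimes2}$. By Lemma \ref{lem:perturb}, for small $|\eta|$ some distribution of $U$ yields $Q+\eta(\tilde\Lambda+\tilde\Lambda^\top)$. The external times then have distribution
\[
Q^\eta_{ac}=Q_{ac}+\eta\,\ind{c=0}\Lambda+\eta\,\ind{a=0}\Lambda^\top .
\]
This agrees with $Q_{ac}$ on the diagonal. For $s\le t$, the measure $Q^\eta_{a1}(ds\times(t,\infty])$ is unchanged, and
\[
Q^\eta_{a0}(ds\times(t,\infty])=\{1+\eta\,\theta^{-a}\varphi(t-s)\}\,Q_{a0}(ds\times(t,\infty]).
\]
By \eqref{eq:pair}, the model with $Q^\eta$ and $G^\eta$ is equivalent to the original one.

If $G_{ab}=e^{-\varphi}$, then the functions $G^\eta_{a0}$ are nonincreasing for small $\eta$ of either sign. By \eqref{eq:IE}, $\IE(t,w_j,0)$ has the sign of $\eta$ whenever $t-w_j>\ell$. If instead $G_{ab}=1$ and $\eta>0$, then there is transmission under $G^\eta$ but not under $G$.

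(b) Let an exposure event be a time uniform on $(0,t^*]$. Let $W_i(0)=W_i(1)$ be the time received, or $\infty$ if $\varnothing$ is received. Let the contact intervals be independent and unaffected by treatment. Each is uniform on $(\ell,t^*)$ with probability $\eta$ and infinite otherwise. The observed times have the exchangeable distribution $P=(1-\delta)Q+\delta P^+$. Here $\delta\le n^2\eta$ is the probability that some contact interval is finite, and $P^+$ is the distribution given that event.

We claim that $P^+\le c_0Q$ for a constant $c_0$ that does not depend on $\eta$. Divide $\Omega^n$ into strata according to which coordinates are infinite and which finite coordinates coincide. On each stratum, $Q$ is a positive multiple of Lebesgue measure in the distinct finite values. Now condition on the index $l$ received by each individual and on which contact intervals are finite. The event times $y_l$ and the finite contact intervals are then independent, with bounded densities that do not involve $\eta$. There are finitely many forests describing who is infected by $t^*$ and by whom. For a given forest, the finite infection times take one value for each exposure event that infects a root, and one value for each individual who is not a root. These values are the image of the corresponding event times and contact intervals under a triangular linear map with unit diagonal. They therefore have a bounded joint density. Summing over forests proves the claim.

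It follows that $P=(1+f)Q$, where $f$ is symmetric and $|f|\le(c_0+1)n^2\eta$. For small $\eta$, Lemma \ref{lem:perturb} shows that $P$ is also the observed distribution in a model with no transmission.

(c) Let $U=(e_0,e_1,p_0,p_1)$ be uniform on $[\frac12,\frac34]\times[\frac14,\frac12]\times[\frac14,\frac34]^2$. Given $U$, let all potential times be independent. Let $W_i(a)$ be uniform on $(0,t^*)$ with probability $e_a$, and let $C_{ji}(a,b)$ be uniform on $(\ell,t^*)$ with probability $p_a$. Otherwise these times are infinite. Given $U$ and $\X$, the probability of any observable event is a polynomial in $U$ of degree at most $n^2$. Let $\mathcal P$ be the span of these polynomials. It is finite-dimensional and contains the constants.

When $e_1=p_0=0$, no treated individual is ever infected. On this plane, therefore, no member of $\mathcal P$ depends on $p_1$. The natural infectiousness effect given $U$ is
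\[
f(U)=c_t\,e_0(1-e_0t/t^*)(p_1-p_0)
\]
for a constant $c_t>0$, and this does depend on $p_1$ on the plane. So $f\notin\mathcal P$. Polynomials that agree on a box are identical, so the residual $\rho$ from the $L^2$ projection of $f$ onto $\mathcal P$ is nonzero. It is also bounded. For small $\eta>0$, reweighting $U$ by $1\pm\eta\rho$ gives two equivalent models. Since $\E[f]=0$ by symmetry, their natural infectiousness effects are $\pm\eta\,\E[\rho^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Let $k_{ab}(w,t)=\E[\theta^a\alpha(w,U)S_a(w|U)S_b(t|U)]$, which is continuously differentiable by the moment assumption. As in \eqref{eq:pair}, the observed distribution determines the continuous function $G_{ab}(t-w)k_{ab}(w,t)$ on $0\le w\le t\le t^*$. We have $k_{1b}(0,t)=\theta k_{0b}(0,t)>0$. So the values at $w=t=0$ identify $\theta$, and the values at $w=0$ then identify $G_{1b}/G_{0b}$.

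Let $G'$ belong to an equivalent model in the class, and fix $b$. By the previous paragraph, $v=G_{ab}/G'_{ab}-1$ does not depend on $a$. By Lemma \ref{lem:wald} in the second model, the mean of $\ind{T_2>t}/G'_{ab}(t-T_1)$ given $\X=(a,b)$ does not depend on $a$. In the first model this mean equals $1-\bar F_b(t)+\int_0^tv(t-w)k_{ab}(w,t)\,dw$. With $\Delta=k_{0b}-k_{1b}$, it follows that
\[
\int_0^tv(u)\,\Delta(t-u,t)\,du=0\qquad\text{for all }t\le t^*.
\]
The function $\Delta(0,t)=(1-\theta)k_{0b}(0,t)$ is bounded away from zero. Differentiating in $t$ therefore gives $|v(t)|\le c_1\int_0^t|v(u)|\,du$ for a constant $c_1$. By Gronwall's inequality, $v=0$.
\end{proof}

\end{document}
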